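\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pk}{\mathcal{P}_{[k]}}
\newcommand{\onek}{\bm{1}_{[k]}}
\newcommand{\zerok}{\bm{0}_{[k]}}

\title[Norm landscapes of symmetric and nonnegative tensors]{A Classification, up to Constants, of the Norm Landscapes of Symmetric and of Nonnegative Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
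The spectral norms of the unfoldings of an order-$k$ tensor form a function on the partition lattice, called its norm landscape. Wang, Dao Duc, Fischer and Song proved inequalities between any two values of this function. We ask which functions actually occur. For real symmetric tensors of every order and dimension, we prove that their inequalities, together with permutation invariance, are the only constraints: every positive function satisfying them is a norm landscape, up to a factor depending only on $k$. The sharp exponent between two unfoldings is the optimal overflow in a bin packing problem. To the same accuracy, this determines what the norms of the low-order unfoldings reveal about the spectral norm of a symmetric tensor, and which landscapes arise from the sign tensors of hypergraphs. We also classify, for equal mode dimensions, the landscapes of nonnegative tensors. They obey a stronger system of inequalities and coincide, up to a factor depending only on $k$, with the limiting landscapes of Kronecker powers of real tensors. For tensors that are neither symmetric nor nonnegative, our description is accurate only to a factor of two in the exponents.
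\end{abstract}

\maketitle

\section{Introduction}

Unfolding is the usual way to bring matrix methods to bear on a higher-order tensor. Each partition of the $k$ modes gives an unfolding, and each unfolding has a spectral norm. Those of the matricizations can be computed efficiently, whereas that of the tensor itself is NP-hard to compute~\cite{HL}. The intermediate norms matter as well. Together they determine the moments of a Gaussian chaos~\cite{Lat}, and closely related quantities measure the quasirandomness of hypergraphs~\cite{FW,LM1,LM2}. In these applications, as in the study of moments and cumulants, the tensors are symmetric.

Wang, Dao Duc, Fischer and Song~\cite{WDFS} named this collection of numbers the \emph{norm landscape}. They bounded the ratio of any two of its values by an explicit power of the dimension. They left open how far relations among these norms restrict a tensor, and how the norms of matricizations can best be used to learn about it. To answer the second question, one has to know whether their inequalities are sharp, and whether there are further inequalities involving three or more unfoldings at once.

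Earlier sharpness results mostly concern one pair of norms, the Frobenius norm and the spectral norm. The extreme ratio of these has been studied for general tensors~\cite{LNSU}, symmetric tensors~\cite{KT} and nonnegative tensors~\cite{CHLW}. For general and symmetric tensors of fixed order, a single random tensor is extremal up to a constant. Incomparable partitions are harder. The natural examples are outer products of random tensors, and unfolding them along a different partition produces Kronecker products, under which the spectral norm is far from multiplicative~\cite{HW,ZCH}. To our knowledge, the set of possible landscapes has not previously been described in arbitrary order.

The aim of this paper is to describe that set, up to factors depending only on $k$. Our main result treats real symmetric tensors. Any positive, permutation-invariant function that satisfies the inequalities of~\cite{WDFS} is realized by such a tensor, of the prescribed dimension, at all partitions simultaneously. The proof bounds every unfolding of an outer product of Gaussian tensors. We merge the blocks of the target partition from largest to smallest and remove each Gaussian factor at a suitable stage. A greedy packing argument then shows that the total cost does not exceed the required exponent. Our second result is the corresponding classification for nonnegative tensors with equal mode dimensions. It also describes the limiting landscapes of Kronecker powers of arbitrary real tensors of that shape. We do not obtain the sharp classification for general signed tensors; for those we lose a factor of at most two in the exponents.

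Section~\ref{sec:prelim} fixes notation and recalls the results that we use. Section~\ref{sec:packing} relates pairs of partitions to bin packing. Section~\ref{sec:sym} proves the classification for symmetric tensors and derives its consequences. Section~\ref{sec:nonneg} treats nonnegative tensors and Kronecker powers, and Section~\ref{sec:disc} discusses what remains open.

\section{Tensor unfoldings and their norms}\label{sec:prelim}

All tensors are real, and all modes of a tensor have a common dimension, called its \emph{side}. Fix $k\ge2$. The letter $K$ denotes positive constants that depend only on $k$ and may change from line to line. We write $a\asymp b$ if $K^{-1}b\le a\le Kb$. The set of partitions of $[k]=\{1,\dots,k\}$ is $\Pk$. Its finest element is $\zerok$ and its coarsest is $\onek$.

It is convenient to label modes by subsets of $[k]$. A tensor of side $d$ \emph{with modes} $U\subseteq[k]$ is an element of $(\R^d)^{\otimes U}$, where the empty tensor power is $\R$. Tensors with disjoint sets of modes have an outer product, denoted by $\otimes$.

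\begin{defn}[Norm Landscape~\cite{WDFS}]
Let $\ten A$ have modes $U$, and let $\tau$ be a partition of a set containing $U$. Define
\[
\norm{\ten A}_\tau=\max\Big\{\Big\langle \ten A,\ \bigotimes_{C\in\tau}x_C\Big\rangle\colon x_C\in(\R^d)^{\otimes(C\cap U)},\ \norm{x_C}_F=1\Big\}.
\]
This is the spectral norm of the unfolding of $\ten A$ induced by $\tau$. When $U=[k]$, the function $\tau\mapsto\norm{\ten A}_\tau$ on $\Pk$ is the \emph{norm landscape} of $\ten A$.
\end{defn}

Thus $\norm{\ten A}_{\zerok}$ is the spectral norm $\norm{\ten A}_\sigma$, and $\norm{\ten A}_{\onek}$ is the Frobenius norm $\norm{\ten A}_F$. For $\pi,\tau\in\Pk$, put
\[
c(\pi,\tau)=k-\sum_{B\in\pi}\max_{C\in\tau}|B\cap C|.
\]

\begin{thm}[{Wang, Dao Duc, Fischer and Song~\cite[Theorem 4.8]{WDFS}}]\label{thm:WDFS}
Every order-$k$ tensor $\ten A$ of side $d$ satisfies
\[
\norm{\ten A}_\pi\le d^{\,c(\pi,\tau)/2}\norm{\ten A}_\tau\qquad\text{for all }\pi,\tau\in\Pk.
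\]
\end{thm}

In particular, coarsening a partition cannot decrease the norm. We will also need to contract a tensor with vectors that have additional modes of their own.

\begin{lem}[Partial Contraction]\label{lem:contract}
Let $\ten T\in V_0\otimes V_1\otimes\dots\otimes V_r$, and let $x_j\in V_j\otimes E_j$ be unit vectors for $j\in[r]$, where all spaces are Euclidean. The contraction of $\ten T$ with $x_1,\dots,x_r$ along $V_1,\dots,V_r$, which lies in $V_0\otimes E_1\otimes\dots\otimes E_r$, has Frobenius norm at most $\norm{\ten T}_\sigma$.
\end{lem}

\begin{proof}
Write $x_j=\sum_a x_{j,a}\otimes e_a$ in an orthonormal basis of $E_j$. The squared norm of the contraction is
\[
\sum_{a_1,\dots,a_r}\norm{\ten T(\,\cdot\,,x_{1,a_1},\dots,x_{r,a_r})}_2^2
\le\norm{\ten T}_\sigma^2\prod_{j=1}^r\sum_a\norm{x_{j,a}}_2^2=\norm{\ten T}_\sigma^2.\qedhere
\]
\end{proof}

A \emph{Gaussian} vector, matrix or tensor has independent standard normal entries. We use three standard facts; see~\cite{BLM,Ver}.
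\begin{itemize}
\item[(F1)] An $a\times b$ Gaussian matrix has expected spectral norm at most $\sqrt a+\sqrt b$.
\item[(F2)] If $F_1,\dots,F_N$ are $L$-Lipschitz functions of a Gaussian vector, then $\E\max_iF_i\le\max_i\E F_i+L\sqrt{2\log N}$.
\item[(F3)] The unit sphere of $\R^D$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^D$ points.
\end{itemize}
We also use the following consequence of the main norm bound of~\cite{BBvH}, applied to the self-adjoint dilation of a matrix.

\begin{thm}[Bandeira, Boedihardjo and van Handel~\cite{BBvH}]\label{thm:BBvH}
Let $Z$ be a random matrix with at most $N$ rows and columns, whose entries are centered and jointly normal with covariance matrix $\operatorname{Cov}(Z)$. For an absolute constant $K_0$,
\[
\E\norm{Z}_\sigma\le K_0\Big(\norm{\E Z^TZ}_\sigma^{1/2}+\norm{\E ZZ^T}_\sigma^{1/2}+\norm{\operatorname{Cov}(Z)}_\sigma^{1/2}\log^{3/2}(2N)\Big).
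\]
\end{thm}

\section{Partitions and bin packing}\label{sec:packing}

If $\ten A$ is symmetric, then $\norm{\ten A}_\tau$ depends only on the block sizes of $\tau$. We may therefore permute the modes before applying Theorem~\ref{thm:WDFS}.

\begin{defn}[Packing Number and Overflow]
For partitions $\pi,\tau$ of a finite set $U$, define
\[
p(\pi,\tau)=\max_g\sum_{B\in\pi}\max_{C\in\tau}|B\cap g(C)|,\qquad w(\pi,\tau)=|U|-p(\pi,\tau),
\]
where $g$ ranges over the permutations of $U$. For $U=[k]$, this says that $w(\pi,\tau)=\min_gc(\pi,g\tau)$.
\end{defn}

To explain the names, regard the blocks of $\pi$ as items and the blocks of $\tau$ as bins. Each item goes into one bin, and whatever exceeds the capacity of a bin is lost.

\begin{prop}[Packing Formula]\label{prop:packing}
We have
\begin{equation}\label{eq:packing}
p(\pi,\tau)=\max_{\phi\colon\pi\to\tau}\ \sum_{C\in\tau}\min\Big\{|C|,\ \sum_{\phi(B)=C}|B|\Big\}.
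\end{equation}
\end{prop}

\begin{proof}
Given $g$, let $\phi(B)$ be a block $C$ maximizing $|B\cap g(C)|$. Then $\sum_{\phi(B)=C}|B\cap g(C)|$ is at most the term of $C$ in~\eqref{eq:packing}, which proves ``$\le$''. Conversely, given $\phi$, choose a subset $U_C$ of $\bigcup_{\phi(B)=C}B$ whose size equals that term. These subsets are disjoint and $|U_C|\le|C|$. Hence some permutation $g$ satisfies $g(C)\supseteq U_C$ for every $C$, which proves ``$\ge$''.
\end{proof}

\begin{exmp}\label{ex:grid}
Arrange $12$ modes in a $4\times3$ grid, and let $\pi$ and $\tau$ be the partitions into rows and columns. Then $c(\pi,\tau)=8$. Four items of size $3$ fill at most $4+3+3$ places in three bins of size $4$, so $w(\pi,\tau)=2$.
\end{exmp}

The following criterion will convert our analytic estimates into a bound in terms of $p$.

\begin{lem}[Greedy Packing]\label{lem:greedy}
Suppose that each $B\in\pi$ is given a weight $0<v_B\le|B|/2$, and that at least $v_B$ elements of $B$ lie in blocks of $\tau$ of size at least $v_B$. Then $\sum_{B\in\pi}v_B\le p(\pi,\tau)$.
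\end{lem}

\begin{proof}
List the items in nonincreasing order of weight, and the bins in nonincreasing order of size. Call a bin $C$ \emph{full} when the sizes of its items add up to at least $|C|$. Offer each item $B$ in turn to the first bin $C$ that is not full. If such a bin exists and $|C|\ge v_B$, put $B$ in it. Otherwise reject $B$. Define the \emph{value} of a bin to be its term in~\eqref{eq:packing}. The rejected items can afterwards be placed anywhere without decreasing any value, so it suffices to show that the total value is at least $\sum_Bv_B$.

First, the value of each bin $C$ is at least the total weight of its items. That weight is clearly at most their total size, so we only need to compare it with $|C|$. A single item has weight at most $|C|$ by the acceptance rule. If there are two or more items, then those preceding the last have total size less than $|C|$, hence total weight less than $|C|/2$. The last item weighs no more than the first, so the total weight is less than $|C|$. This proves the lemma if nothing is rejected.

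Otherwise, let $B^*$ be the last rejected item, and call a bin \emph{large} if its size is at least $v_{B^*}$. When $B^*$ is rejected, every large bin is full. Every other bin is still empty, because all earlier items have weight at least $v_{B^*}$. By hypothesis, each item $B$ up to and including $B^*$ has at least $v_B$ elements in the large blocks of $\tau$. The items are disjoint, so their total weight is at most the total size of the large bins, which is the total value of those bins. All later items are accepted into the remaining bins, where the preceding paragraph applies.
\end{proof}

\section{Norm landscapes of symmetric tensors}\label{sec:sym}

For each $\pi$, we want a tensor whose $\pi$-unfolding has rank one and whose other unfoldings have small norm. Let $\ten G_B$, for $B\in\pi$, be independent Gaussian tensors of side $n$ with modes $B$. For $R\subseteq\pi$ put
\[
\ten G_R=\bigotimes_{B\in R}\ten G_B,\qquad \ten G_\emptyset=1.
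\]
We estimate $\norm{\ten G_\pi}_\tau$ with three lemmas. If $H$ is a union of blocks of $\tau$, let $\tau/H$ be the partition obtained by merging those blocks into one.

\begin{lem}[Splitting Inequality]\label{lem:split}
Let $\ten X$ and $\ten Y$ have disjoint sets of modes, and let $H$ be a union of blocks of $\tau$, with complement $H^c$. Then
\[
\norm{\ten X\otimes\ten Y}_\tau\le\norm{\ten X}_{\tau/H}\norm{\ten Y}_{\tau/H^c}.
\]
\end{lem}

\begin{proof}
Let $(x_C)_{C\in\tau}$ be unit vectors attaining the left side. Contract $\ten X$ with those $x_C$ for which $C\subseteq H^c$, and contract $\ten Y$ with those for which $C\subseteq H$. Both results have the same modes, namely the modes of $\ten X$ in $H$ and the modes of $\ten Y$ in $H^c$. Their inner product is $\langle\ten X\otimes\ten Y,\bigotimes_Cx_C\rangle$. By Lemma~\ref{lem:contract}, their Frobenius norms are at most $\norm{\ten X}_{\tau/H}$ and $\norm{\ten Y}_{\tau/H^c}$, respectively. The Cauchy--Schwarz inequality completes the proof.
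\end{proof}

The second lemma removes one Gaussian factor when all blocks but one are small. It is a variant of the usual net argument for random tensors; see, e.g.,~\cite{TS}.

\begin{lem}[One-Factor Inequality]\label{lem:net}
Let $H\in\tau$, and suppose that every other block of $\tau$ has size at most $t$. If $\ten T$ is a fixed tensor of side $n$ whose modes are disjoint from $B$, then
\[
\E\norm{\ten G_B\otimes\ten T}_\tau\le Kn^{\max\{|B\cap H|,\,t\}/2}\norm{\ten T}_\tau.
\]
\end{lem}

\begin{proof}
Let $x=(x_C)_{C\ne H}$ be unit vectors as in the definition of $\norm{\ten G_B\otimes\ten T}_\tau$. Contracting $\ten T$ with them gives a matrix $M(x)$, whose rows correspond to the modes $B\setminus H$ and whose columns correspond to the modes of $\ten T$ in $H$. By Lemma~\ref{lem:contract}, $\norm{M(x)}_F\le\norm{\ten T}_\tau$. Let $\Gamma$ be the $n^{|B\cap H|}\times n^{|B\setminus H|}$ matricization of $\ten G_B$. Optimizing over $x_H$ gives
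\[
\norm{\ten G_B\otimes\ten T}_\tau=\max_x\norm{\Gamma M(x)}_F.
\]
For fixed $x$, the function $\Gamma\mapsto\norm{\Gamma M(x)}_F$ is $\norm{\ten T}_\tau$-Lipschitz. Its second moment is $n^{|B\cap H|}\norm{M(x)}_F^2$, so its mean is at most $n^{|B\cap H|/2}\norm{\ten T}_\tau$.

Choose a $1/(2k)$-net for each $x_C$. Since $M(x)$ is multilinear in fewer than $k$ vectors, the maximum over all $x$ is at most twice the maximum over the product of the nets. By (F3), the logarithm of the size of this product is at most $kn^t\log(1+4k)$. Now apply (F2).
\end{proof}

The third lemma handles several factors at once, provided that there are only three blocks. It uses the partial transpose bound, whose multiplicativity was exploited for random subspaces by Montanaro~\cite{Mon}.

\begin{lem}[Three-Block Inequality]\label{lem:three}
Let $R\subseteq\pi$ and $\tau=\{U_1,U_2,U_3\}$. Suppose that $1\le|B\cap U_j|\le|B|/2$ for all $B\in R$ and $j\in[3]$. Then
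\[
\E\norm{\ten G_R}_\tau\le K\prod_{B\in R}n^{|B|/4}.
\]
\end{lem}

\begin{proof}
For $\ten T\in\R^{a_1\times a_2\times a_3}$ with slices $T_1,\dots,T_{a_3}\in\R^{a_1\times a_2}$, define the matrix
\[
\Theta(\ten T)=\sum_lT_l\otimes T_l^T,
\]
where $\otimes$ denotes the Kronecker product of matrices. Since $(x\otimes y)^T\Theta(\ten T)(y\otimes x)=\sum_l(x^TT_ly)^2$, we have $\norm{\ten T}_\sigma^2\le\norm{\Theta(\ten T)}_\sigma$. Regard $\ten G_R$ and each $\ten G_B$ as order-$3$ tensors by unfolding along $\tau$. The slices of $\ten G_R$ are the Kronecker products of slices of the $\ten G_B$. Thus $\Theta(\ten G_R)$ is the Kronecker product of the $\Theta(\ten G_B)$, up to a permutation of rows and columns, and
\[
\norm{\ten G_R}_\tau\le\prod_{B\in R}\norm{\Theta(\ten G_B)}_\sigma^{1/2}.
\]
Fix $B$, and put $a_j=n^{|B\cap U_j|}$ and $D=a_1a_2a_3=n^{|B|}$, so that $n\le a_j\le\sqrt D$. By independence and Jensen's inequality, it suffices to prove
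\begin{equation}\label{eq:theta}
\E\norm{\Theta(\ten G_B)}_\sigma\le K\sqrt D.
\end{equation}

Write $\ten G=\ten G_B$, and let $\ten G'$ be an independent copy. The mean $\E\Theta(\ten G)$ is $a_3$ times a permutation matrix. By Jensen's inequality, $\E\norm{\Theta(\ten G)-\E\Theta(\ten G)}_\sigma\le\E\norm{\Theta(\ten G)-\Theta(\ten G')}_\sigma$. In terms of the slices $X_l,Y_l$ of the independent Gaussian tensors $(\ten G\pm\ten G')/\sqrt2$, the last difference is $\sum_l(X_l\otimes Y_l^T+Y_l\otimes X_l^T)$. Therefore
\[
\E\norm{\Theta(\ten G)}_\sigma\le a_3+2\E\norm{Z}_\sigma,\qquad Z=\sum_lG_l\otimes(G'_l)^T.
\]
Let $M_j$ be the $a_j\times(D/a_j)$ matricization of $\ten G'$. Conditionally on $\ten G'$,
\[
\E Z^TZ=a_1I_{a_2}\otimes M_1M_1^T,\qquad \E ZZ^T=a_2I_{a_1}\otimes M_2M_2^T,\qquad\norm{\operatorname{Cov}(Z)}_\sigma=\norm{M_3}_\sigma^2.
\]
The last identity holds because the matrices multiplying the entries of $\ten G$ in $Z$ have Gram matrix $I_{a_1a_2}\otimes M_3M_3^T$. Theorem~\ref{thm:BBvH} and (F1) now give
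\[
\E\norm{Z}_\sigma\le K_0\Big(a_1+a_2+2\sqrt D+\big(\sqrt{a_3}+\sqrt{a_1a_2}\,\big)\log^{3/2}(2D)\Big).
\]
Finally, $\sqrt{a_3}+\sqrt{a_1a_2}\le2\sqrt{D/n}$ and $\log^{3/2}(2D)\le K\sqrt n$. This proves~\eqref{eq:theta}.
\end{proof}

Combining the three lemmas with the greedy packing yields our key estimate.

\begin{prop}[Unfoldings of Gaussian Outer Products]\label{prop:key}
For all $n\ge1$ and $\pi,\tau\in\Pk$,
\[
\E\norm{\ten G_\pi}_\tau\le Kn^{p(\pi,\tau)/2}.
\]
\end{prop}

\begin{proof}
\emph{Step 1: Dominated blocks.} Put $m_B=\max_{C\in\tau}|B\cap C|$, and call $B\in\pi$ \emph{dominated} if $m_B\ge|B|/2$. Suppose that $B\in R\subseteq\pi$ is dominated and that $C$ attains $m_B$. Lemma~\ref{lem:split} with $H=C$ gives
\[
\norm{\ten G_R}_\tau\le\norm{\ten G_{R\setminus\{B\}}}_\tau\norm{\ten G_B}_{\tau/C^c}.
\]
The last factor is the norm of an $n^{m_B}\times n^{|B|-m_B}$ Gaussian matrix, so its mean is at most $2n^{m_B/2}$. Let $\pi'$ consist of the blocks that are not dominated, and let $\tau'$ be the partition induced by $\tau$ on their union $U$. Removing the dominated blocks one by one, we obtain
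\begin{equation}\label{eq:dominated}
\E\norm{\ten G_\pi}_\tau\le K\Big(\prod_{B\notin\pi'}n^{m_B/2}\Big)\E\norm{\ten G_{\pi'}}_{\tau'}.
\end{equation}
Considering only permutations that fix every point outside $U$ shows that $p(\pi,\tau)\ge\sum_{B\notin\pi'}m_B+p(\pi',\tau')$. If $U$ is empty, we are done. Otherwise, it remains to prove that $\E\norm{\ten G_{\pi'}}_{\tau'}\le Kn^{p(\pi',\tau')/2}$.

\smallskip
\emph{Step 2: Weights.} List the blocks $C_1,\dots,C_m$ of $\tau'$ so that their sizes satisfy $\lambda_1\ge\dots\ge\lambda_m$, and put $\lambda_{m+1}=0$. For $i\in[m]$, let
\[
H_i=C_1\cup\dots\cup C_i,\qquad\tau_i=\{H_i,C_{i+1},\dots,C_m\},
\]
so that $\tau_1=\tau'$. For $B\in\pi'$, define
\begin{equation}\label{eq:weights}
t_B=\min_{i\in[m]}\max\{|B\cap H_i|,\ \lambda_{i+1}\},\qquad v_B=\min\{t_B,\ |B|/2\}.
\end{equation}
We have $0<t_B\le\lambda_1$, so there is an index $i\in[m]$ with $\lambda_i\ge t_B>\lambda_{i+1}$. For this index, the definition of $t_B$ forces $|B\cap H_i|\ge t_B$. Thus at least $v_B$ elements of $B$ lie in blocks of size at least $v_B$. By Lemma~\ref{lem:greedy},
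\begin{equation}\label{eq:budget}
\sum_{B\in\pi'}v_B\le p(\pi',\tau').
\end{equation}

\smallskip
\emph{Step 3: Stages.} If $t_B\le|B|/2$, say that $B$ is of the \emph{first kind}, and let its \emph{stage} be an index attaining the minimum in~\eqref{eq:weights}. Otherwise, say that $B$ is of the \emph{second kind}, and let its stage be the largest $i$ with $|B\cap H_i|\le|B|/2$. In the second case $1\le i<m$, since $B$ is not dominated and $B\subseteq H_m$. Moreover,
\begin{equation}\label{eq:thirds}
|B\cap H_i|\le|B|/2,\qquad|B\cap C_{i+1}|<|B|/2,\qquad|B\setminus H_{i+1}|<|B|/2.
\end{equation}
These three numbers add up to $|B|$, so each of them is positive.

\smallskip
\emph{Step 4: Removing the factors.} Let $R_i$ be the set of blocks of stage at least $i$. Let $N_i$ and $S_i$ be the sets of blocks of stage $i$ of the first and second kind, so that $R_i=N_i\cup S_i\cup R_{i+1}$. Apply Lemma~\ref{lem:net} to each $B\in N_i$ in turn, conditionally on the remaining factors, with $H=H_i$ and $t=\lambda_{i+1}$. This gives
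\[
\E\norm{\ten G_{R_i}}_{\tau_i}\le K\Big(\prod_{B\in N_i}n^{v_B/2}\Big)\E\norm{\ten G_{R_{i+1}}\otimes\ten G_{S_i}}_{\tau_i}.
\]
If $i=m$, the last expectation equals $1$. If $i<m$, Lemma~\ref{lem:split} with $H=H_{i+1}$ gives
\[
\norm{\ten G_{R_{i+1}}\otimes\ten G_{S_i}}_{\tau_i}\le\norm{\ten G_{R_{i+1}}}_{\tau_{i+1}}\norm{\ten G_{S_i}}_{\{H_i,\,C_{i+1},\,U\setminus H_{i+1}\}}.
\]
The two factors are independent. The second equals $1$ if $S_i$ is empty. Otherwise, by~\eqref{eq:thirds} and Lemma~\ref{lem:three}, its mean is at most $K\prod_{B\in S_i}n^{v_B/2}$, because $v_B=|B|/2$ on $S_i$. Multiplying these bounds over the at most $k$ stages, we find
\[
\E\norm{\ten G_{\pi'}}_{\tau'}\le K\prod_{B\in\pi'}n^{v_B/2}.
\]
Together with~\eqref{eq:budget}, this completes the proof.
\end{proof}

We can now classify the landscapes. We allow the norms to be prescribed on only part of the lattice.

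\begin{thm}[Landscapes of Symmetric Tensors]\label{thm:main}
Let $d\ge1$, let $\mathcal F\subseteq\Pk$ be nonempty, and consider the following system of inequalities for a function $f\colon\mathcal F\to(0,\infty)$:
\begin{equation}\label{eq:admissible}
f(\pi)\le d^{\,w(\pi,\tau)/2}f(\tau)\qquad\text{for all }\pi,\tau\in\mathcal F.
\end{equation}
\begin{enumerate}
\item[(a)] The landscape of every nonzero symmetric order-$k$ tensor of side $d$ satisfies~\eqref{eq:admissible}.
\item[(b)] If $f$ satisfies~\eqref{eq:admissible}, then there is a symmetric order-$k$ tensor $\ten A$ of side $d$ such that
\[
K^{-1}f(\tau)\le\norm{\ten A}_\tau\le Kf(\tau)\qquad\text{for all }\tau\in\mathcal F,
\]
where $K$ depends only on $k$.
\end{enumerate}
\end{thm}

\begin{rmk}
For $\mathcal F=\Pk$, condition~\eqref{eq:admissible} says precisely that $f$ is invariant under permutations of $[k]$ and satisfies the inequalities of Theorem~\ref{thm:WDFS}. Indeed, $w(\pi,\tau)=0$ whenever $\pi$ and $\tau$ have the same block sizes.
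\end{rmk}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Theorem~\ref{thm:WDFS} and the identity $\norm{\ten A}_{g\tau}=\norm{\ten A}_\tau$.

For part (b), let $b=|\Pk|$. If $d<kb$, then any two values of $f$ differ by a factor of at most $(kb)^{k/2}$, and a multiple of $e_1^{\otimes k}$ suffices. Otherwise, put $n=\lfloor d/(kb)\rfloor$, so that $n\asymp d$.

Let $\ten S_\pi$ be obtained from $\ten G_\pi$ by replacing each entry of each factor by its sign. The signs are independent of the absolute values. Hence the conditional expectation of $\ten G_\pi$ given the signs is $\mu^{|\pi|}\ten S_\pi$, where $\mu>1/2$ is the mean absolute value of a standard normal variable. By Jensen's inequality, Proposition~\ref{prop:key} also holds for $\ten S_\pi$. Applying Markov's inequality to each of the $b$ choices of $\tau$, we can fix the signs so that $\ten U_\pi=n^{-k/2}\ten S_\pi$ satisfies
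\begin{equation}\label{eq:extremal}
\norm{\ten U_\pi}_\tau\le Kd^{-w(\pi,\tau)/2}\qquad\text{for all }\tau\in\Pk.
\end{equation}
The $\pi$-unfolding of $\ten U_\pi$ has rank one, so $\norm{\ten U_\pi}_\pi=\norm{\ten U_\pi}_F=1$.

Choose disjoint sets $I_{\pi,j}\subseteq[d]$ of size $n$, for $\pi\in\mathcal F$ and $j\in[k]$. Regard $\ten U_\pi$ as a tensor of side $d$ supported on the box $I_{\pi,1}\times\dots\times I_{\pi,k}$. Define
\begin{equation}\label{eq:construction}
\ten X=\sum_{\pi\in\mathcal F}f(\pi)\,\ten U_\pi,\qquad\ten A=\sum_gg\cdot\ten X,
\end{equation}
where $g$ ranges over all permutations of the modes. Then $\ten A$ is symmetric. Since $w(\pi,g\tau)=w(\pi,\tau)$, inequalities~\eqref{eq:extremal} and~\eqref{eq:admissible} give, for $\tau\in\mathcal F$,
\[
\norm{\ten A}_\tau\le K\sum_{\pi\in\mathcal F}f(\pi)\,d^{-w(\pi,\tau)/2}\le Kf(\tau).
\]
The boxes and their images under permutations of the modes are pairwise disjoint. Consequently $\norm{\ten A}_\tau\ge\langle\ten A,\ten U_\tau\rangle=f(\tau)$.
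\end{proof}

The first consequence is that every monomial inequality between the norms of unfoldings of symmetric tensors follows, up to a constant, from the pairwise ones.

\begin{cor}[Monomial Inequalities]\label{cor:monomial}
Let $(\alpha_\pi)_{\pi\in\Pk}$ be real numbers with sum zero, and let
\[
\beta=\frac12\min\Big\{\sum_{\pi,\tau}\gamma_{\pi\tau}w(\pi,\tau)\colon\gamma_{\pi\tau}\ge0,\ \ \sum_\tau(\gamma_{\pi\tau}-\gamma_{\tau\pi})=\alpha_\pi\text{ for all }\pi\Big\}.
\]
Every nonzero symmetric order-$k$ tensor of side $d$ satisfies $\prod_\pi\norm{\ten A}_\pi^{\alpha_\pi}\le d^\beta$. For every $d$, this bound is attained up to a factor depending only on $k$ and $\alpha$. Moreover, for all $\pi,\tau\in\Pk$, the maximum of $\norm{\ten A}_\pi/\norm{\ten A}_\tau$ over these tensors is $\asymp d^{\,w(\pi,\tau)/2}$.
\end{cor}

\begin{proof}
For the upper bound, raise the inequalities~\eqref{eq:admissible} to the powers $\gamma_{\pi\tau}$ and multiply. By linear programming duality, $\beta$ is the maximum of $\sum_\pi\alpha_\pi y_\pi$ subject to $y_\pi-y_\tau\le w(\pi,\tau)/2$. Apply Theorem~\ref{thm:main}(b) to $f(\pi)=d^{y_\pi}$ for a maximizer $y$. The last assertion is trivial for $d<k|\Pk|$. For larger $d$, the tensor $\ten A=\sum_gg\cdot\ten U_\pi$ has $\norm{\ten A}_\pi\ge1$ and, by~\eqref{eq:extremal}, $\norm{\ten A}_\tau\le Kd^{-w(\pi,\tau)/2}$.
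\end{proof}

The bottom-up inequality~\cite[Corollary 4.11]{WDFS} confines the spectral norm to an interval determined by the unfoldings of order $\ell$. Up to constants, every point of that interval is possible, whatever the observed norms may be.

\begin{cor}[Optimal Use of Low-Order Unfoldings]\label{cor:bottomup}
Let $2\le\ell<k$, let $\ten A$ be a nonzero symmetric order-$k$ tensor of side $d$, and suppose that
\[
d^{-(k-\ell)/2}\max_{|\pi|=\ell}\norm{\ten A}_\pi\le s\le\min_{|\pi|=\ell}\norm{\ten A}_\pi.
\]
Then there is a symmetric tensor $\ten A'$ of the same order and side such that $\norm{\ten A'}_\sigma\asymp s$, and $\norm{\ten A'}_\pi\asymp\norm{\ten A}_\pi$ whenever $|\pi|\le\ell$. For $\ell=2$, the statement also holds with the word ``symmetric'' deleted in both places.
\end{cor}

\begin{proof}
Let $\mathcal F=\{\pi\colon|\pi|\le\ell\}\cup\{\zerok\}$. Put $f(\zerok)=s$, and $f(\pi)=\norm{\ten A}_\pi$ on the rest of $\mathcal F$. If $|\pi|=j\le\ell$, then splitting off $\ell-j$ singletons gives a partition $\pi'$ with $\ell$ blocks and $\norm{\ten A}_{\pi'}\le\norm{\ten A}_\pi\le d^{(\ell-j)/2}\norm{\ten A}_{\pi'}$. Hence $s\le f(\pi)\le d^{(k-j)/2}s$. Since $w(\zerok,\pi)=0$ and $w(\pi,\zerok)=k-j$, the function $f$ satisfies~\eqref{eq:admissible}, and Theorem~\ref{thm:main} applies.

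Now let $\ell=2$ and drop symmetry. The same argument shows that $f$ satisfies~\eqref{eq:admissible} with $c$ in place of $w$. For $\tau\in\mathcal F$, we also have $\E\norm{\ten G_\pi}_\tau\le Kn^{(k-c(\pi,\tau))/2}$. For $\tau=\zerok$ this is Proposition~\ref{prop:key}. For $|\tau|\le2$ it is~\eqref{eq:dominated}, because every block is dominated. The proof of Theorem~\ref{thm:main}(b) therefore goes through with $c$ in place of $w$ and with the tensor $\ten X$ of~\eqref{eq:construction} in place of its symmetrization.
\end{proof}

We end this section with hypergraphs. The \emph{sign tensor} $\ten W$ of a $k$-uniform hypergraph on $[d]$ has entry $1$ on edges, $-1$ on the other $k$-sets, and $0$ whenever an index is repeated. Thus $\norm{\ten W}_F\asymp d^{k/2}$ for $d\ge k$. Its spectral norm is a version of the second eigenvalue of Friedman and Wigderson~\cite{FW}, centered at density $1/2$. Lenz and Mubayi~\cite{LM1,LM2} attached a notion of quasirandomness to each proper partition of the integer $k$, and determined the implications between these notions. The next result is a quantitative counterpart for the norms $\norm{\ten W}_\tau$.

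\begin{cor}[Landscapes of Hypergraphs]\label{cor:hyper}
Let $d\ge k$, and let $f\colon\Pk\to(0,\infty)$ satisfy~\eqref{eq:admissible} with $f(\onek)=d^{k/2}$. Then some $k$-uniform hypergraph on $d$ vertices has $\norm{\ten W}_\tau\asymp f(\tau)$ for all $\tau\in\Pk$.
\end{cor}

\begin{proof}
Comparing $\tau$ with $\onek$ in~\eqref{eq:admissible} gives
\begin{equation}\label{eq:range}
\sqrt d\le d^{\,p(\onek,\tau)/2}\le f(\tau)\le d^{k/2}.
\end{equation}
If $d$ is bounded in terms of $k$, any hypergraph will do, so assume that $d$ is large. Let $\ten A$ be given by~\eqref{eq:construction}, and put $\theta=(n/d)^{k/2}\asymp1$. The entries of $\theta\ten A$ lie in $[-1,1]$ and vanish when an index is repeated. We can therefore choose the edges independently so that $\E\ten W=\theta\ten A$.

The tensor $\ten W-\theta\ten A$ is a sum of $k!$ tensors, one for each ordering of the indices. Each of these has independent centered entries bounded by $2$. By symmetrization and the contraction principle~\cite[Chapter 6]{Ver}, its expected $\tau$-norm is at most a constant times that of a Gaussian tensor of side $d$. Proposition~\ref{prop:key} with $\pi=\onek$, together with~\eqref{eq:range}, yields $\E\norm{\ten W}_\tau\le Kf(\tau)$. By Markov's inequality, with probability at least $3/4$ we have $\norm{\ten W}_\tau\le Kf(\tau)$ for all $\tau$.

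In the other direction, $\norm{\ten W}_\tau\ge\langle\ten W,\ten U_\tau\rangle$. Distinct entries in the support of $\ten U_\tau$ correspond to distinct $k$-sets, so this inner product has variance at most $1$. Its mean is $\theta f(\tau)\ge\theta\sqrt d$. For large $d$, Chebyshev's inequality shows that, with probability at least $3/4$, it exceeds $\theta f(\tau)/2$ for all $\tau$. Both events occur for some hypergraph.
\end{proof}

\section{Nonnegative tensors and Kronecker powers}\label{sec:nonneg}

We now drop symmetry. The \emph{Kronecker product} $\ten A\boxtimes\ten A'$ of two order-$k$ tensors is the order-$k$ tensor obtained from their outer product by merging corresponding modes. Testing against products of maximizers shows that $\norm{\cdot}_\tau$ is supermultiplicative under $\boxtimes$. By Fekete's lemma, the \emph{limiting landscape}
\[
\Lambda_{\ten A}(\tau)=\lim_{s\to\infty}\norm{\ten A^{\boxtimes s}}_\tau^{1/s}
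\]
exists, and it is at most $\norm{\ten A}_F$. The following fact is known~\cite{ZCH}; we include its short proof.

\begin{lem}[Multiplicativity]\label{lem:mult}
If $\ten X$ has nonnegative entries and its modes are disjoint from those of $\ten Y$, then $\norm{\ten X\otimes\ten Y}_\tau=\norm{\ten X}_\tau\norm{\ten Y}_\tau$. In particular, $\Lambda_{\ten A}(\tau)=\norm{\ten A}_\tau$ for nonnegative $\ten A$.
\end{lem}

\begin{proof}
Only ``$\le$'' needs proof. Write each unit vector $x_C$ as $\sum_ae_a\otimes x_{C,a}$, where $a$ ranges over the joint indices of the modes of $\ten X$ in $C$. Then
\[
\Big\langle\ten X\otimes\ten Y,\bigotimes_Cx_C\Big\rangle\le\norm{\ten Y}_\tau\sum_{(a_C)}\ten X_{(a_C)}\prod_C\norm{x_{C,a_C}}_F\le\norm{\ten Y}_\tau\norm{\ten X}_\tau.
\]
This argument applies to any number of modes, and Kronecker products are unfoldings of outer products. The second assertion follows.
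\end{proof}

The relevant exponent caps the contribution of each block to $c(\pi,\tau)$ at half its size:
\[
c_+(\pi,\tau)=\sum_{B\in\pi}\min\Big\{\frac{|B|}2,\ |B|-\max_{C\in\tau}|B\cap C|\Big\}.
\]
The role of the Gaussian factors is now played by linear codes of rate $1/2$.

\begin{lem}[Code Tensors]\label{lem:code}
Let $1\le r\le k$, and let $q$ be a prime that is sufficiently large in terms of $k$. There is a nonnegative order-$r$ tensor $\ten Q$ of side $q^2$, with $\norm{\ten Q}_F=1$, such that every partition $\tau$ of $[r]$ satisfies
\[
\norm{\ten Q}_\tau\le q^{-\min\{r/2,\ r-\max_{C\in\tau}|C|\}}.
\]
\end{lem}

\begin{proof}
Choose $2r$ linear forms on $\mathbb F_q^r$ independently and uniformly, and group them into maps $L_1,\dots,L_r\colon\mathbb F_q^r\to\mathbb F_q^2$. For $U\subseteq[r]$, let $W_U=\bigcap_{j\in U}\ker L_j$. As $q\to\infty$, the following hold with probability tending to one:
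\begin{enumerate}
\item[(i)] any $r$ of the forms are linearly independent;
\item[(ii)] $\mathbb F_q^r=W_{U_1}\oplus W_{U_2}\oplus W_{U_3}$ for every partition of $[r]$ into three sets $U_i$ of size at most $r/2$.
\end{enumerate}
Indeed, $r$ uniform vectors form a basis with probability tending to one, which gives (i). In (ii), the three subspaces are independent and, with probability tending to one, have dimensions $r-2|U_i|$. Conditionally on these dimensions, which add up to $r$, they are uniformly distributed. The same fact about random bases then gives (ii).

Fix forms satisfying (i) and (ii), and define
\[
\ten Q=q^{-r/2}\sum_{z\in\mathbb F_q^r}e_{L_1(z)}\otimes\dots\otimes e_{L_r(z)}.
\]
By (i), the terms are distinct, so $\norm{\ten Q}_F=1$.

Suppose that a largest block $C$ of $\tau$ has size at least $r/2$, and consider the matricization of $\ten Q$ whose rows correspond to $C$. By (i), each row has at most one nonzero entry, and each column has $q^{r-2(r-|C|)}$ of them. The columns are thus orthogonal and have norm $q^{-(r-|C|)}$. Coarsening $\tau$ gives the required bound.

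Otherwise, list the blocks of $\tau$ in any order. Let $U_1$ be the longest initial union of size at most $r/2$, let $U_2$ be the next block, and let $U_3$ be the rest. Each $U_i$ has size at most $r/2$. Write $z=z_1+z_2+z_3$ as in (ii). The indices of the modes in $U_1$ form an injective function of $(z_2,z_3)$, and similarly for $U_2$ and $U_3$. The associated trilinear form is therefore $q^{-r/2}\operatorname{tr}(XYZ)$, where $X,Y,Z$ are matrices. Since $|\operatorname{tr}(XYZ)|\le\norm{X}_F\norm{Y}_F\norm{Z}_F$, we obtain $\norm{\ten Q}_\tau\le q^{-r/2}$.
\end{proof}

\begin{thm}[Landscapes of Nonnegative Tensors and of Kronecker Powers]\label{thm:nonneg}
Let $d\ge1$, and consider the following system of inequalities for $f\colon\Pk\to(0,\infty)$:
\begin{equation}\label{eq:plus}
f(\pi)\le d^{\,c_+(\pi,\tau)/2}f(\tau)\qquad\text{for all }\pi,\tau\in\Pk.
\end{equation}
\begin{enumerate}
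\item[(a)] The limiting landscape of every nonzero real order-$k$ tensor of side $d$ satisfies~\eqref{eq:plus}. So does the ordinary landscape if the tensor is nonnegative.
\item[(b)] If $f$ satisfies~\eqref{eq:plus}, then there is a nonnegative order-$k$ tensor $\ten A$ of side $d$ such that $\norm{\ten A}_\tau=\Lambda_{\ten A}(\tau)\asymp f(\tau)$ for all $\tau\in\Pk$.
\end{enumerate}
\end{thm}

\begin{rmk}
For nonnegative tensors and $(\pi,\tau)=(\onek,\zerok)$, the ratio $d^{k/4}$ is due to Cao, He, Li and Wang~\cite{CHLW}. The proof of (a) tests two copies of a tensor against identity matrices, a device familiar in quantum information theory~\cite{HW,ZCH}.
\end{rmk}

\begin{proof}[Proof of Theorem~\ref{thm:nonneg}]
Part (a): As before, call $B\in\pi$ dominated if some block of $\tau$ contains at least half of it. Obtain $\pi'$ from $\pi$ by splitting every dominated block into its nonempty intersections with the blocks of $\tau$. Let $U$ be the union of the other blocks of $\pi$. Then $c_+(\pi,\tau)=c(\pi,\pi')+|U|/2$.

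Take unit vectors $x_B$ attaining $\norm{\ten A}_{\pi'}$, and contract $\ten A$ with those that belong to blocks outside $U$. The result $\ten Y$ has modes $U$ and satisfies $\norm{\ten Y}_F\ge\norm{\ten A}_{\pi'}$. Test $\ten A\boxtimes\ten A$ against $x_B\boxtimes x_B$ on each block of $\pi'$ outside $U$, and against $d^{-1/2}\sum_je_j\otimes e_j$ on each mode in $U$. Each of these unit vectors lies within one block of $\tau$, and the value obtained is $d^{-|U|/2}\norm{\ten Y}_F^2$. By Theorem~\ref{thm:WDFS},
\[
\norm{\ten A}_\pi^2\le d^{\,c(\pi,\pi')}\norm{\ten Y}_F^2\le d^{\,c_+(\pi,\tau)}\norm{\ten A\boxtimes\ten A}_\tau.
\]
Apply this to $\ten A^{\boxtimes s}$, which has side $d^s$, take roots of order $2s$, and let $s\to\infty$. This proves~\eqref{eq:plus} for $\Lambda_{\ten A}$. The nonnegative case follows from Lemma~\ref{lem:mult}.

Part (b): If $d$ is bounded in terms of $k$, a positive multiple of $e_1^{\otimes k}$ suffices. Otherwise, Bertrand's postulate gives a prime $q$ with $\sqrt d/2\le q\le\sqrt d$ to which Lemma~\ref{lem:code} applies. Let $\ten Q_\pi$ be the outer product of code tensors on the blocks of $\pi$, padded with zeros to side $d$. By Lemmas~\ref{lem:mult} and~\ref{lem:code},
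\[
\norm{\ten Q_\pi}_\tau\le q^{-c_+(\pi,\tau)}\le2^kd^{-c_+(\pi,\tau)/2}.
\]
Put $\ten A=\sum_\pi f(\pi)\ten Q_\pi$. The triangle inequality and~\eqref{eq:plus} give $\norm{\ten A}_\tau\le Kf(\tau)$. The tensor $\ten Q_\tau$ has Frobenius norm one and its $\tau$-unfolding has rank one, so nonnegativity gives $\norm{\ten A}_\tau\ge\langle\ten A,\ten Q_\tau\rangle\ge f(\tau)$.
\end{proof}

For unrestricted tensors, we obtain the following partial converse to Theorem~\ref{thm:WDFS}.

\begin{cor}[Arbitrary Tensors]\label{cor:general}
Suppose that $f\colon\Pk\to(0,\infty)$ satisfies $f(\pi)\le d^{\,c(\pi,\tau)/4}f(\tau)$ for all $\pi,\tau$. Then some order-$k$ tensor $\ten A$ of side $d$ has $\norm{\ten A}_\tau\asymp f(\tau)$ for all $\tau$.
\end{cor}

\begin{proof}
Comparing the contributions of each block shows that $c_+(\pi,\tau)\ge c(\pi,\tau)/2$. Now apply Theorem~\ref{thm:nonneg}(b).
\end{proof}

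\section{Discussion}\label{sec:disc}

We have determined, up to factors depending only on the order, the possible norm landscapes of symmetric tensors and of nonnegative tensors with equal mode dimensions. In both classes, pairwise inequalities account for all constraints. For symmetric tensors, they are the inequalities of~\cite{WDFS}, optimized over permutations of the modes. One practical consequence is that no way of combining the spectral norms of matricizations can narrow the bottom-up interval by more than a constant factor at either end. A better estimate must use further information, such as singular vectors or the remaining singular values.

The main case left open is that of tensors that are neither symmetric nor nonnegative. Theorem~\ref{thm:WDFS} gives the exponents $c(\pi,\tau)/2$, while Corollary~\ref{cor:general} realizes only $c(\pi,\tau)/4$. The difficulty for our construction is visible when $\pi$ and $\tau$ are the rows and columns of an $s\times3$ grid. The $\tau$-unfolding of $\ten G_\pi$ is then a Kronecker product of $s$ independent Gaussian $n\times n\times n$ tensors. We would need its spectral norm to be $O(n^{s/2})$ for every fixed $s$, whereas Lemma~\ref{lem:three} gives $O(n^{3s/4})$. For symmetric tensors the weaker bound suffices, because the rows can be repacked into the columns as in Example~\ref{ex:grid}.

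Our constants grow rapidly with $k$, so the results are informative when the dimension is large compared with the order. They do not describe the tensors for which two unfoldings have exactly equal norms. We have also considered only the spectral norm, and it would be interesting to classify the landscapes of the $l^p$ operator norms studied in~\cite{WDFS}.

\begin{thebibliography}{99}

\bibitem{BBvH} A.~S. Bandeira, M.~T. Boedihardjo and R.~van Handel, \emph{Matrix concentration inequalities and free probability}, Invent. Math. \textbf{234} (2023), 419--487.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{CHLW} S.~Cao, S.~He, Z.~Li and Z.~Wang, \emph{Extreme ratio between spectral and Frobenius norms of nonnegative tensors}, SIAM J. Matrix Anal. Appl. \textbf{44} (2023), 919--944.

\bibitem{FW} J.~Friedman and A.~Wigderson, \emph{On the second eigenvalue of hypergraphs}, Combinatorica \textbf{15} (1995), 43--65.

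\bibitem{HW} P.~Hayden and A.~Winter, \emph{Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$}, Comm. Math. Phys. \textbf{284} (2008), 263--280.

\bibitem{HL} C.~J. Hillar and L.-H. Lim, \emph{Most tensor problems are NP-hard}, J. ACM \textbf{60} (2013), Article 45.

\bibitem{KT} K.~Kozhasov and J.~Tonelli-Cueto, \emph{Probabilistic bounds on best rank-one approximation ratio}, arXiv:2201.02191.

\bibitem{Lat} R.~Lata{\l}a, \emph{Estimates of moments and tails of Gaussian chaoses}, Ann. Probab. \textbf{34} (2006), 2315--2331.

\bibitem{LM1} J.~Lenz and D.~Mubayi, \emph{Eigenvalues and linear quasirandom hypergraphs}, Forum Math. Sigma \textbf{3} (2015), e2.

\bibitem{LM2} J.~Lenz and D.~Mubayi, \emph{The poset of hypergraph quasirandomness}, Random Structures Algorithms \textbf{46} (2015), 762--800.

\bibitem{LNSU} Z.~Li, Y.~Nakatsukasa, T.~Soma and A.~Uschmajew, \emph{On orthogonal tensors and best rank-one approximation ratio}, SIAM J. Matrix Anal. Appl. \textbf{39} (2018), 400--425.

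\bibitem{Mon} A.~Montanaro, \emph{Weak multiplicativity for random quantum channels}, Comm. Math. Phys. \textbf{319} (2013), 535--555.

\bibitem{TS} R.~Tomioka and T.~Suzuki, \emph{Spectral norm of random tensors}, arXiv:1407.1870.

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{WDFS} M.~Wang, K.~Dao Duc, J.~Fischer and Y.~S. Song, \emph{Operator norm inequalities between tensor unfoldings on the partition lattice}, Linear Algebra Appl. \textbf{520} (2017), 44--66; arXiv:1603.05621.

\bibitem{ZCH} H.~Zhu, L.~Chen and M.~Hayashi, \emph{Additivity and non-additivity of multipartite entanglement measures}, New J. Phys. \textbf{12} (2010), 083002; arXiv:1002.2511.

\end{thebibliography}

\end{document}
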